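# Logarithmically many routings suffice for the robust deployment of few virtual network functions in duplex networks with integer data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A provider that fights a distributed denial of service attack with filtering virtual network functions (VNFs) may not know how the attack is routed. In the robust model of Gicquel, Vanier and Papadimitriou, each possible routing gives one constraint, and an adversarial algorithm generates these constraints one by one. We determine how the number of routings needed grows with the number $N$ of nodes, when the VNF catalogue is fixed and the optimal cost is bounded. If all links are two-way and the bandwidths and attack volumes are integers, then $O(\log N)$ routings chosen in advance give an exact formulation. This order is optimal, and the problem is fixed-parameter tractable in the cost. With one-way links, for every $r$ there are instances needing $\Omega(N^r)$ routings, and the problem is W[1]-hard. The upper bound comes from a general theorem. In an undirected graph with integer capacities, one can draw a flow of value $\tau$ that avoids any avoidable set of $k$ vertices with probability at least $p(k,\tau)>0$. The hidden constants are very large.

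**Keywords:** Distributed denial of service, Network function virtualization, Robust optimization, Adversarial approach, Fault-tolerant flows, Parameterized complexity.

## 1 Introduction

A distributed denial of service (DDoS) attack floods a target with traffic from many entry points. Virtualization lets a provider respond by starting software filters inside its network. Each filter has a limited capacity and each node can host only a few, so the traffic may have to be removed gradually along its path. In a sliced network, this path is chosen by the customer and is unknown to the provider.

Gicquel et al. (2022) model this situation as a robust integer program with one constraint for each routing. They observe that the usual reformulation by duality does not apply, and use an adversarial approach that adds one violated routing at each iteration. On networks of up to 197 nodes, their exact algorithm averages 5 to 31 iterations and deploys 4 to 15 VNFs. They attribute its speed largely to this small number of routings, but finiteness is the only guarantee given.

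The present work asks how many routings are really needed. Placements on $k$ nodes can be handled by listing one routing for each set of at most $k$ nodes to be avoided, which gives about $N^k$ constraints. We show that the possibility of doing much better depends on whether links can be used in both directions. We call such networks *duplex*.

There are three contributions.

First, we prove a theorem on flows (Theorem 1). In a duplex network with integer capacities, one can draw a flow of value $\tau$ with the following property. Any set of at most $k$ vertices that is avoided by some flow of value $\tau$ is avoided by the drawn flow with probability at least $p(k,\tau)>0$. This bound does not depend on the network. For $\tau=1$, it follows that $O_k(\log N)$ paths between two terminals include a surviving path for every set of $k$ vertices that does not separate them. Menger's theorem supplies such a family when no set of $k$ vertices separates the terminals. Our result needs no connectivity assumption.

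Second, we apply this to duplex instances with integer bandwidths and attack volumes. For a fixed catalogue and bounded optimal cost, $O(\log N)$ routings can replace the whole uncertainty set (Theorem 2). The adversarial approach then stops after $O(\log N)$ iterations, provided that it picks its worst-case routings from this set. The logarithm is necessary even when five VNFs are optimal (Proposition 2). The problem is also fixed-parameter tractable (Theorem 3).

Third, we show that one-way links change both conclusions. For every $r$, some instances of bounded optimal cost need $\Omega(N^r)$ routings. The problem is also W[1]-hard for a fixed catalogue (Proposition 4).

Our bound on $1/p(k,\tau)$ is four-fold exponential in $k+\tau$. The results therefore settle the dependence on the network size, but do not account for the small constants seen in experiments.

Section 2 reviews earlier work. Section 3 gives the model and the lower bounds. Section 4 proves the upper bounds, and Section 5 concludes.

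## 2 Related works

### 2.1 Robust placement of filters

Fayaz et al. (2015) place virtual defenses when the provider can steer the attack traffic. Gicquel et al. (2022) remove this assumption and introduce the problem studied here. They prove NP-hardness when the uncertainty set is an explicit list of routings. Their algorithm follows the adversarial scheme used, for example, by Bienstock and Özbay (2008). We know of no earlier bound on the number of routings that it needs, beyond enumeration.

### 2.2 Families of flows that survive failures

The closest work is that of Ahi et al. (2025), who introduce fault-tolerant flow families. In a unit-capacity digraph with maximum flow $\lambda$, they find $2\lambda+1$ flows that include a maximum flow after any single arc failure. They also show that two failures can require a family of linear size. Our Corollary 1 shows that in undirected graphs the size is logarithmic for any fixed flow value and any fixed number of failures, even of vertices.

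For a single path and $k$ *edge* failures, probability $2^{-k}$ follows from cycle space sampling (Pritchard and Thurimella, 2011; Dory and Parter, 2021). One adds a uniformly random even subgraph to a fixed path, modulo 2. This argument does not enforce capacities for larger flow values. Independent deletions, as in Weimann and Yuster (2013), give bounds that depend on the length of the surviving path. Recent sensitivity oracles (Ahi et al., 2025; Choudhary et al., 2026) answer flow queries under many failures, but do not provide a small list of surviving flows.

### 2.3 Structure of small cuts

Marx et al. (2013) show that all small minimal separators between two terminals lie in a part of the graph of bounded treewidth. Lemma 3 adapts their recursion along a chain of cuts to obtain a linear ordering, and Theorem 3 follows their algorithmic pattern. Lemma 2 is a standard use of important cuts, close to the degree bound of Baswana et al. (2018).

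Flow-augmentation (Kim et al., 2024) makes an unknown small cut minimum with a probability depending only on its size. Theorem 1 gives a guarantee of the same form for flows, by a different proof. Our search for a homogeneous stretch in Section 4.2 is in the spirit of Simon (1990).

## 3 Problem description and mathematical modeling

### 3.1 Problem definition

The network is a digraph $(\mathcal N,\mathcal L)$ with $N$ nodes, a target $t$, and a bandwidth $b_l>0$ on each link. Attack $a$ has volume $F^a>0$ and enters at node $s^a\ne t$.

A *routing* $f$ assigns nonnegative amounts to the $s^a$–$t$ paths of each attack. The total is at most $F^a$ for attack $a$ and at most $b_l$ on link $l$. Let $\mathcal U$ be the set of routings. We write $|f|$ for the total amount routed and $\mathcal N(f)$ for the nodes other than $t$ on paths with a positive amount. The routing *avoids* $Y$ if $Y\cap\mathcal N(f)=\emptyset$.

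Let $\lambda(Y)$ be the largest value of a routing that avoids $Y$. Put $\Lambda=\lambda(\emptyset)$ and assume $\Lambda>0$.

The *catalogue* is a finite set $\mathcal V$ of VNF types. Type $v$ has filtering capacity $\phi^v>0$ and cost $K^v>0$, and uses $\kappa^{rv}\ge0$ units of resource $r$. Node $n$ has $Cap^r_n$ units of this resource. We write $K_{\min}$ for the least cost and $\phi_{\max}$ for the largest capacity.

An instance is *duplex* if the reverse of each link is also a link, possibly with a different bandwidth. It has *integer data* if all $b_l$ and $F^a$ are integers.

### 3.2 Mathematical formulation

A *placement* $x$ installs $x_n^v\in\mathbb Z_{\ge0}$ VNFs of type $v$ at each node $n\neq t$, subject to $\sum_v\kappa^{rv}x^v_n\le Cap_n^r$. Its *sites* are the nodes that host a VNF. Put $c_n=\sum_v\phi^vx_n^v$ and $c(S)=\sum_{n\in S}c_n$. Problem RVNFD of Gicquel et al. (2022) is

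$$Z^*=\min\Big\{\sum_{n,v}K^vx_n^v\ :\ x\text{ is a placement and } c(\mathcal N(f))\ge |f|\text{ for all }f\in\mathcal U\Big\}.$$

A *worst-case routing* for $x$ maximizes $|f|-c(\mathcal N(f))$. The relaxation $DMP(\mathcal U_R)$ keeps only the constraints of the routings in $\mathcal U_R\subseteq\mathcal U$. The adversarial approach starts with $\mathcal U_R=\emptyset$. It repeatedly solves this relaxation and adds a worst-case routing for the solution, until that solution is feasible.

Call $\mathcal U_R$ *sufficient* if $DMP(\mathcal U_R)$ has value $Z^*$. The approach can stop only with a sufficient set. A lower bound on the size of such sets therefore bounds its number of iterations from below.

**Proposition 1.** *For a placement with set of sites $X$,*

$$\max_{f\in\mathcal U}\big(|f|-c(\mathcal N(f))\big)=\max_{Y\subseteq X}\big(\lambda(Y)-c(X\setminus Y)\big).$$

*If $Y$ attains the second maximum, every routing of value $\lambda(Y)$ that avoids $Y$ is a worst-case routing. A feasible placement satisfies $\Lambda\le c(X)$.*

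*Proof.* A routing $f$ avoids $Y=X\setminus\mathcal N(f)$, so $|f|-c(\mathcal N(f))\le\lambda(Y)-c(X\setminus Y)$. Conversely, a routing that avoids $Y\subseteq X$ has $c(\mathcal N(f))\le c(X\setminus Y)$. This gives the first two claims. For the last, take $Y=\emptyset$. □

### 3.3 Illustrative example

Take junction nodes $z_0,\dots,z_q=t$, with $q\ge2$, and one attack of volume 2 entering at $z_0$. For $1\le i\le q$, add a triple of nodes $u_i,v_i,v_i'$. Join each of them in both directions to $z_{i-1}$ and to $z_i$. The links at $u_i$ have bandwidth 2, and the others have bandwidth 1.

There is one VNF type, with capacity 1 and cost 1. Each node of a triple can host one VNF, and junctions can host none. Here $N=4q+1$.

**Proposition 2.** *This duplex instance has $Z^*=5$, and every sufficient set contains at least $\log_2q$ routings.*

*Proof.* A feasible placement fills some triple $i$, since otherwise a path avoids all sites. If it has at most four VNFs, every other triple $j$ contains at most one site. Two units can then pass through $u_i$ and cross each other triple through $u_j$ or through $\{v_j,v_j'\}$, whichever has no site. They meet only one VNF. Hence $Z^*\ge5$.

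The sites $u_1,v_1,v_1',u_2,v_2$ are feasible. Indeed, every nonzero routing meets the first triple, and a routing of value greater than 1 also meets $u_2$ or $v_2$.

Now suppose $2^{|\mathcal U_R|}<q$. Then two distinct nodes $u_i,u_j$ are used by exactly the same routings of $\mathcal U_R$. Place VNFs at $u_i,v_i,v_i',u_j$. A routing of $\mathcal U_R$ that uses $u_i$ meets two VNFs. One that avoids $u_i$ has value at most the number of nodes it uses among $v_i,v_i'$. Thus $DMP(\mathcal U_R)$ has value at most 4. □

### 3.4 Complexity analysis for one-way links

Although the model has a single target, it can encode the separation of several pairs. Let $D$ be a digraph with terminal pairs $(s_i,t_i)$, $1\le i\le m$, and a set of deletable non-terminal vertices. A *multicut* is a set of deletable vertices that meets every $s_i$–$t_i$ path, for every $i$. Let $\mu$ be the least size of a multicut, or $\infty$ if there is none.

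Put $M=3\sum_{i=1}^m7^i$ and build the following instance.

- Give each arc of $D$ bandwidth $M$.
- Add nodes $\sigma_i,\theta_i$ for each $i$, and a target $t$. Add links $\sigma_i\to s_i$, $t_i\to\theta_i$ and $\theta_i\to t$ of bandwidth $3\cdot7^i$.
- Attack $i$ enters at $\sigma_i$ with volume $3\cdot7^i$.
- A *light* VNF has capacity and cost 1. Each of $\sigma_i,\theta_i$ can host $7^i$ of them.
- A *heavy* VNF has capacity and cost $M$. Each deletable vertex can host one.

Nothing else can be hosted. One resource for each type enforces these limits. Let $x(Y)$ install all possible light VNFs, and heavy VNFs on $Y$. Its cost is $M|Y|+2M/3$.

**Proposition 3.** *A routing whose constraint is violated by $x(Y)$ avoids $Y$ and uses a path through both $\sigma_i$ and $\theta_i$, for some $i$. Moreover, $M\mu\le Z^*\le M\mu+2M/3$.*

*Proof.* Every routing has value at most $M$, so a routing with a violated constraint avoids $Y$. Let $j$ be the largest index for which it uses $\sigma_j$ or $\theta_j$. If it has no path of the stated kind, each of its paths uses some $\sigma_i$ or $\theta_i$ with $i<j$. Its value is then at most $6\sum_{i<j}7^i<7^j$. The light VNFs of index $j$ cover this amount, a contradiction.

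Thus $x(Y)$ is feasible whenever $Y$ is a multicut. Conversely, suppose the heavy sites of a placement miss an $s_i$–$t_i$ path. Then $3\cdot7^i$ units can be sent along it while meeting capacity at most $2\cdot7^i$. So the heavy sites of every feasible placement form a multicut. □

**Proposition 4.** *Allow one-way links and assume integer data.*

*(a) For a fixed catalogue of two types, deciding whether $Z^*\le B$ is W[1]-hard with parameter $B$.*

*(b) For every $r\ge1$, there are arbitrarily large instances in which every sufficient set has $\Omega_r(N^r)$ routings. Their catalogue, and an upper bound on their optimal cost, depend only on $r$.*

*Proof.* (a) Deciding whether $\mu\le k$ is W[1]-hard with parameter $k$, even for $m=4$ (Pilipczuk and Wahlström, 2018). In this case $M$ is a constant. By Proposition 3, $\mu\le k$ if and only if $Z^*\le Mk+2M/3$.

(b) Let $q\ge2$. A *ladder* has two rails $u_1,\dots,u_{2q+1}$ and $v_1,\dots,v_{2q+1}$. Consecutive vertices of a rail are joined in both directions, and rung $l$ is the arc $u_l\to v_l$. For $1\le i\le q$, subdivide $u_{2i}u_{2i+1}$ by a deletable vertex $y_i$, and $v_{2i-1}v_{2i}$ by a deletable vertex $y'_i$.

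Chain $r$ ladders by an arc from $v_{2q+1}$ in each ladder to $u_1$ in the next. Each ladder has its own terminal pair $(u_{2q+1},v_1)$. One further *long pair* goes from the first $u_1$ to the last $v_{2q+1}$. Apply the construction above with $m=r+1$, so that $N=O(rq)$.

To separate its own pair, a ladder needs some $y_i$ and some $y'_j$, because of its first and last rungs. Suppose exactly these two are deleted. Its own pair can use the rungs with $2i<l<2j$, and is therefore separated if and only if $j\le i$. A path of the long pair can cross the ladder on the rungs with $2j\le l\le2i$. So no set of $2r$ vertices is a multicut. Deleting $y_1,y'_1$ in every ladder and $y_2'$ in one of them shows that $\mu=2r+1$.

For $\mathbf i\in\{1,\dots,q\}^r$, let $Y_{\mathbf i}$ contain $y_{i_h}$ and $y'_{i_h}$ in ladder $h$. Then $x(Y_{\mathbf i})$ costs less than $Z^*$, so a sufficient set contains a routing whose constraint it violates. By Proposition 3, this routing avoids $Y_{\mathbf i}$ and contains a path of the long pair.

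In ladder $h$, that path must take rung $2i_h$. It thus visits $y_i$ for all $i<i_h$ and $y'_i$ for all $i>i_h$. Hence it meets every $Y_{\mathbf j}$ with $\mathbf j\ne\mathbf i$. The $q^r$ routings obtained are therefore distinct. □

## 4 Solution approach

A *duplex network* is a simple undirected graph $G$ with terminals $s\ne t$ and positive integer capacities $b(u,v)$ and $b(v,u)$ on each edge $uv$. Let $\lambda(G)$ be its maximum $s$–$t$ flow value.

A *$\tau$-flow* assigns integers $f(u,v)=-f(v,u)\le b(u,v)$ to the edges, with net outflow $\tau$ at $s$, $-\tau$ at $t$, and zero elsewhere. It *avoids* $Y$ if it vanishes on all edges incident with $Y$. Throughout this section, $Y$ is a set of vertices other than $s$ and $t$.

**Theorem 1.** *There is a computable function $p(k,\tau)>0$ of positive integers $k,\tau$ with the following property. Every duplex network with $\lambda(G)\ge\tau$ has a probability distribution on its $\tau$-flows such that*

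$$\Pr[f\text{ avoids }Y]\ge p(k,\tau)\qquad\text{whenever } |Y|\le k\text{ and }\lambda(G-Y)\ge\tau .$$

*A sample can be drawn in time $h(k,\tau)$ times a polynomial in the input size, for some function $h$.*

The proof has two stages. We first delete edges until the vertices can be ordered with few edges crossing each position. We then choose the flow at random from left to right, and show that only a bounded number of these choices can make it impossible to avoid $Y$.

### 4.1 Reduction of the network

Call an edge $e$ of a network $H$ *$\ell$-critical* if there is a set $Z$ of fewer than $\ell$ edges and non-terminal vertices such that $H-Z$ has an $s$–$t$ path and all such paths use $e$. We call $Z$ a *witness* for $e$.

**Lemma 1.** *Deleting an edge that is not $(k+\tau)$-critical leaves $\min\{\lambda(H-Y),\tau\}$ unchanged for all $|Y|\le k$.*

*Proof.* Put $H'=H-Y$ and suppose $\lambda(H'-e)<\min\{\lambda(H'),\tau\}$. Take a minimum cut $(R,\bar R)$ of $H'-e$, with $s\in R$. Its edge set $Z'$ has at most $\tau-1$ edges. Since this cut has larger capacity in $H'$, we have $e=uv$ with $u\in R$ and $v\in\bar R$.

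The component of $s$ in $H'[R]$ contains $u$. Otherwise this component would define a cut of $H'$ with capacity at most $\lambda(H'-e)$. In the same way, $v$ is connected to $t$ in $H'[\bar R]$. Hence $Y\cup Z'$ is a witness for $e$. □

We use the theorem on important cuts (Cygan et al., 2015, Chapter 8). For distinct vertices $r,v$ of a digraph and an integer $m$, there is a family of at most $4^m$ arc sets, each of size at most $m$ and each meeting all $r$–$v$ paths, with the following property. If $Z$ is any such arc set, then for some member $Z'$ of the family, every vertex reachable from $r$ after deleting $Z$ is also reachable after deleting $Z'$.

**Lemma 2.** *If all edges of $H$ are $\ell$-critical, its maximum degree is at most $\Delta=4\ell\cdot16^\ell$.*

*Proof.* Fix a vertex $v$ and an edge $e=uv$ with witness $Z$. Take an $s$–$t$ path in $H-Z$, and let $r\in\{s,t\}$ be its end on the $u$ side of $e$. In $H-Z-e$, the vertex $r$ is connected to $u$. It is not connected to $v$, since $v$ is connected to the other terminal.

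Replace each edge by two opposite arcs. Split each vertex other than $r,v$ into an entry and an exit joined by an arc. This digraph depends only on $r$ and $v$. The set $Z\cup\{e\}$ gives at most $2\ell$ arcs that meet all $r$–$v$ paths and leave the tail of the arc from $u$ to $v$ reachable. That arc must therefore belong to a member of the family above, with $m=2\ell$. For each of the two choices of $r$, at most $2\ell\cdot4^{2\ell}$ arcs do so. □

A *bond* of a multigraph with terminals $s,t$ is a vertex set $R$ with $s\in R$ and $t\notin R$, such that both $R$ and its complement induce connected subgraphs. Its *size* is the number of edges leaving $R$.

A *ranking* is a map $\rho$ from the vertices to a totally ordered set. Its *width* is the largest number of edges leaving a set $\{\rho\le\theta\}$.

The lexicographic product of $J$ rankings of width at most $w$ has width at most $2Jw$. Indeed, each of its initial segments is a Boolean combination of $2J$ sets of the form $\{\rho_j<\theta_j\}$ or $\{\rho_j\le\theta_j\}$.

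**Lemma 3.** *Define $\omega(0)=0$ and $\omega(m)=2m+2\cdot4^m\omega(m-1)$. Every multigraph with terminals has a ranking of width at most $\omega(m)$ that gives different ranks to the ends of every edge leaving a bond of size at most $m$.*

*Proof.* We use induction on $m$. If $m=0$ or there is no such bond, a constant ranking works.

Otherwise, take a maximal chain $R_1\subsetneq\dots\subsetneq R_q$ of bonds of size at most $m$. Let $R_0$ be empty, let $R_{q+1}$ be the whole vertex set, and put $V_i=R_i\setminus R_{i-1}$. Let $B_i$ consist of the vertices of $V_i$ that are terminals or have a neighbor outside $V_i$. Then $|B_i|\le 2m$. For the two end pieces, this follows from $m+1\le2m$.

Consider each ordered partition $(A,A')$ of $B_i$ into two nonempty sets. In the subgraph induced by $V_i$, identify $A$ to a new source and $A'$ to a new sink, dropping loops. Apply the induction hypothesis with $m-1$ and pull the ranking back to $V_i$.

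Let $\rho_i$ be the lexicographic product of these at most $4^m$ rankings, and rank $v\in V_i$ by $(i,\rho_i(v))$. An edge leaving an initial segment that ends in $V_i$ lies inside $V_i$, or leaves $R_{i-1}$, or leaves $R_i$. So the width is at most $\omega(m)$.

Let $e$ leave a bond $R$ of size at most $m$. We may assume that both ends of $e$ lie in one piece $V_i$. We claim that some edge leaving $R$ has both ends outside $V_i$. Suppose not. The set $R_{i-1}$ is empty, or is connected and contains $s$, so $R_{i-1}\subseteq R$. Similarly $R\subseteq R_i$. Both inclusions are strict because of $e$, which contradicts maximality.

Thus at most $m-1$ edges inside $V_i$ leave $R$. Put $A=B_i\cap R$ and $A'=B_i\setminus R$. Each vertex of $R\cap V_i$ has a path to $s$ within $R$, and so reaches $A$ within $R\cap V_i$. Likewise each vertex of $V_i\setminus R$ reaches $A'$ within $V_i\setminus R$. Hence $A$ and $A'$ are nonempty, and after identification $R\cap V_i$ is a bond of size at most $m-1$. The ranking for $(A,A')$ distinguishes the ends of $e$. □

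An ordering of the vertices has *cutwidth* at most $w$ if at most $w$ edges leave each of its prefixes.

**Proposition 5.** *Put $\ell=k+\tau$, $\Delta=4\ell\cdot16^\ell$ and $w=2\omega(\ell\Delta)$. Every duplex network $G$ with $\lambda(G)\ge1$ has a spanning subgraph $H$ with an ordering of cutwidth at most $w$, such that*

$$\min\{\lambda(H-Y),\tau\}=\min\{\lambda(G-Y),\tau\}\qquad\text{for all }|Y|\le k.$$

*Both can be computed in time $h(k,\tau)$ times a polynomial.*

*Proof.* While the current graph has an edge that is not $\ell$-critical, delete one such edge. Lemma 1 gives the equality for the final graph $H$. Every edge of $H$ lies on an $s$–$t$ path, so $H$ is connected apart from isolated vertices. We set these aside and put them last in the ordering.

In a witness for an edge $e$, replace each vertex by its incident edges, and add $e$. By Lemma 2, this gives at most $\ell\Delta$ edges that separate $s$ from $t$. A minimal separating subset must contain $e$. In a connected graph, such a subset is the set of edges leaving a bond.

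By Lemma 3, there is a ranking of width at most $\omega(\ell\Delta)$ in which adjacent vertices always have different ranks. Sort the vertices by rank, breaking ties arbitrarily. If a prefix ends with a vertex of rank $\theta$, each edge leaving it also leaves $\{\rho<\theta\}$ or $\{\rho\le\theta\}$. The cutwidth is thus at most $w$.

For the running time, subdivide every edge. An edge is $\ell$-critical exactly when its new vertex belongs to a minimal $s$–$t$ vertex separator of size at most $\ell$. Marx et al. (2013) compute, in fixed-parameter time, a graph that has the same minimal separators of this size and whose treewidth is bounded in terms of $\ell$. Membership is then decided by the theorem of Courcelle (1990): monadic second-order properties of labeled graphs of bounded treewidth can be tested in linear time. Finally, an ordering of cutwidth at most $w$, if one exists, can be found in linear time for fixed $w$ (Thilikos et al., 2005). □

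### 4.2 Random generation of a flow

Let $v_1,\dots,v_\nu$ be the ordering of $H$. Lower all capacities above $\tau$ to $\tau$, which does not change $\min\{\lambda(H-Y),\tau\}$.

Put $v_i$ in *layer* $i$. Replace each edge $v_iv_j$ by a path with one new vertex in every intermediate layer, keeping the capacity in each direction. Call the result $\hat H$. Its flows correspond to those of $H$.

Let $E_i$ be the set of edges between layers $i$ and $i+1$, with $E_0=E_\nu=\emptyset$. These are all the edges of $\hat H$, and $|E_i|\le w$.

> **Algorithm 1.** For $i=1,\dots,\nu$, perform step $i$: for each edge of $E_i$ in turn, choose its flow value uniformly among the integers for which the choices made so far extend to a $\tau$-flow.

Each test is a maximum flow computation. Each edge has at most $2\tau+1$ options, so every possible outcome of a step has conditional probability at least $(2\tau+1)^{-w}$.

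Let $I=[\alpha,\beta]$ be an interval of layers containing neither terminal, and let $\hat H[I]$ be the subgraph they induce. A *tube* of $I$ is a component of $\hat H[I]$ incident with both $E_{\alpha-1}$ and $E_\beta$. There are at most $w$ tubes.

For a $\tau$-flow $f$ and a component $C$ of $\hat H[I]$, let $f(C)$ be the net flow entering $C$ through $E_{\alpha-1}$. It equals the net flow leaving $C$ through $E_\beta$, and it is zero unless $C$ is a tube.

**Lemma 4.** *A nonempty subinterval $J\subseteq I$ has at least as many tubes as $I$. Suppose the numbers are equal, and let $f,g$ be $\tau$-flows that agree on $E_{\alpha-1}$. Then $f(C)=g(C)$ for every component $C$ of $\hat H[J]$.*

*Proof.* A path from layer $\alpha-1$ to layer $\beta+1$ through a tube of $I$ has a subpath crossing $J$. So every tube of $I$ contains a tube of $J$. If the numbers are equal, inclusion is a bijection between the two sets of tubes.

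Let $C\subseteq C'$ be corresponding tubes. By conservation, $f(C')$ is the sum of the flows through the components of $\hat H[J]$ contained in $C'$. Only $C$ can contribute, so $f(C)=f(C')$. The same holds for $g$, and $f(C')=g(C')$ by assumption. On components that are not tubes, both values are zero. □

The next lemma shows that a change made at the start of a long homogeneous interval can be undone before its end. Put $T=2w\tau+1$.

**Lemma 5.** *Suppose $I=[\alpha,\beta]$ contains neither terminal and is split into consecutive nonempty blocks $I_1,\dots,I_T$, each with as many tubes as $I$. Let $f,g$ be $\tau$-flows that agree on $E_{\alpha-1}$. Then some $\tau$-flow agrees with $f$ on $E_i$ for all $i\le\max I_1$, and with $g$ on $E_i$ for all $i\ge\beta$.*

*Proof.* Let $J=I_2\cup\dots\cup I_T=[\alpha',\beta]$. It remains to choose the flow on $\hat H[J]$. For a set $U$ of its vertices, define:

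- $d^+(U)$, the net flow of $f$ entering $U$ through $E_{\alpha'-1}$;
- $d^-(U)$, the net flow of $g$ leaving $U$ through $E_\beta$;
- $b(U)$, the total outward capacity of the *boundary edges* of $U$, that is, the edges of $\hat H[J]$ with exactly one end in $U$.

We need an integral flow with net outflows $d=d^+-d^-$. These sum to zero, since $f$ and $g$ carry the same total across $I$. By the theorem of Gale (1957), such a flow exists if $d(U)\le b(U)$ for every $U$.

We always have $d(U)\le2w\tau$. Every edge has capacity at least 1 in *both* directions, so the inequality holds if $U$ has at least $2w\tau$ boundary edges.

Otherwise, one of the $2w\tau$ blocks $I_j$ with $j\ge2$ has no boundary edge inside it. The part of $U$ in this block is then a union of components of $\hat H[I_j]$. By Lemma 4, $f$ and $g$ send the same total $\varphi$ through these components.

Each boundary edge has an end in a layer before $I_j$ or in a layer after $I_j$, but not both. Apply conservation of $f$ to the vertices of $U$ before $I_j$. It shows that $d^+(U)-\varphi$ is the net flow that $f$ sends out of $U$ on boundary edges of the first kind. Similarly, $\varphi-d^-(U)$ is the net flow that $g$ sends out of $U$ on those of the second kind. Both flows respect the capacities, so adding gives $d(U)\le b(U)$. □

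*Proof of Theorem 1.* Use Algorithm 1, which does not depend on $Y$. Fix $Y$ as in the theorem, and call a $\tau$-flow of $\hat H$ *good* if it avoids $Y$. Good flows exist by Proposition 5.

A *prefix of length $i$* is an assignment on $E_1,\dots,E_i$ that extends to a $\tau$-flow. It is *alive* if it extends to a good flow. Step $i$ is *risky* if some prefix of length $i$ is not alive although its restriction to length $i-1$ is alive. This notion depends on $Y$, but not on the random choices.

*Claim.* If $I=[\alpha,\beta]$ contains no vertex of $Y\cup\{s,t\}$ and has $j$ tubes, then it contains fewer than $T^{w+1-j}$ risky steps.

We use downward induction on $j\le w$. Suppose $I$ has at least $T^{w+1-j}$ risky steps. Split it into $T$ consecutive blocks, each with at least $T^{w-j}$ risky steps. No block has more than $j$ tubes. This is immediate for $j=w$, and otherwise follows from the induction hypothesis. By Lemma 4, every block has exactly $j$ tubes.

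Take a risky step $i$ in the first block, and a prefix of length $i$ showing that it is risky. Let $f$ be a $\tau$-flow extending this prefix. Let $g$ be a good flow extending its restriction to length $i-1$. Since $i\ge\alpha$, the two flows agree on $E_l$ for all $l\le\alpha-1$.

The flow given by Lemma 5 extends the chosen prefix. It also agrees with $g$ on $E_l$ for $l\le\alpha-1$ and for $l\ge\beta$. These sets contain all edges incident with $Y$, so the flow is good. The prefix is therefore alive, a contradiction. This proves the claim.

Removing the at most $k+2$ layers that contain a vertex of $Y\cup\{s,t\}$ leaves at most $k+3$ intervals. Counting the removed layers as well, there are at most $(k+3)T^{w+1}$ risky steps.

The empty prefix is alive. An alive prefix certainly stays alive at a step that is not risky. At a risky step it has at least one alive extension, so it stays alive with probability at least $(2\tau+1)^{-w}$. The output is therefore good with probability at least

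$$p(k,\tau)=(2\tau+1)^{-w(k+3)T^{w+1}}.\qquad\square$$

**Corollary 1.** *There is a computable function $\gamma$ with the following property. For positive integers $k,L$, every duplex network on $\nu$ vertices has a family of at most $\gamma(k,L)\log\nu$ flows that contains, for each $|Y|\le k$, a flow of value $\min\{\lambda(G-Y),L\}$ avoiding $Y$.*

*Proof.* Take the zero flow. For each $1\le\tau\le\min\{\lambda(G),L\}$, add $\lceil((k+1)\ln\nu+\tau)/p(k,\tau)\rceil$ independent samples from Theorem 1. There are at most $\nu^k$ sets $Y$. The probability that the family fails is thus at most $\sum_{\tau\ge1}\nu^k\nu^{-k-1}e^{-\tau}<1/\nu$. □

Edge failures are covered by subdividing the edges.

### 4.3 Consequences for the deployment problem

Consider a duplex instance of RVNFD with integer data. Add a vertex $s$ and join it to each entry node. Give this edge, in both directions, the total attack volume entering at that node. The result is a duplex network $G$ on $N+1$ vertices, with $\lambda(Y)=\lambda(G-Y)$.

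Decomposing a flow of $G$ into paths and discarding its cycles gives a routing of the same value. This routing avoids every set that the flow avoids.

**Theorem 2.** *Consider a duplex instance with integer data, and let $k\ge1$.*

*(a) There is a set $\mathcal U_k$ of at most $\gamma(k,\Lambda)\log(N+1)$ routings that contains a worst-case routing for every placement with at most $k$ sites. It does not depend on the catalogue or on the computing resources. It can be found with probability at least $1-1/N$, in time $h(k,\Lambda)$ times a polynomial.*

*(b) Suppose the instance is feasible and $k\ge\lfloor Z^*/K_{\min}\rfloor$. Then $\Lambda\le k\phi_{\max}$, and $DMP(\mathcal U_k)$ has exactly the same optimal solutions as RVNFD. If the adversarial approach takes its worst-case routings in $\mathcal U_k$, it stops within $|\mathcal U_k|+1$ iterations.*

*Proof.* For (a), convert the family of Corollary 1, with $L=\Lambda$, into routings. For every $|Y|\le k$, it contains a routing of value $\lambda(Y)$ that avoids $Y$. Apply Proposition 1.

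For (b), an optimal solution of any relaxation $DMP(\mathcal U_R)$ costs at most $Z^*$, and so has at most $k$ VNFs. By (a), it has a worst-case routing in $\mathcal U_k$. In particular, optimal solutions of $DMP(\mathcal U_k)$ are feasible for RVNFD, so the two problems have the same optimal solutions. Each iteration except the last adds a new element of $\mathcal U_k$. The bound on $\Lambda$ follows from Proposition 1. □

For a fixed catalogue and bounded $Z^*$, this gives $O(\log N)$ routings, which matches Proposition 2.

**Theorem 3.** *Fix the catalogue. On duplex instances with integer data, one can decide whether $Z^*\le B$, and if so find an optimal placement, in deterministic time $h(B)$ times a polynomial.*

*Proof.* Put $k=\lfloor B/K_{\min}\rfloor$. If $\Lambda>k\phi_{\max}$, answer no. Otherwise compute $H$ from Proposition 5 with $\tau=\Lambda$, and lower its capacities to at most $\Lambda$. Then $\lambda(H-Y)=\lambda(Y)$ for all $|Y|\le k$.

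Enumerate all ways to choose at most $k$ VNFs of total cost at most $B$ and divide them into nonempty groups. Their number depends only on $B$. Suppose there are $j$ groups, with filtering capacities $c_1,\dots,c_j$. By Proposition 1, we seek distinct nodes $y_1,\dots,y_j$ such that $y_i$ can host group $i$ and

$$\lambda\big(H-\{y_i:i\in S\}\big)\le\min\Big\{\Lambda,\Big\lfloor\sum_{i\notin S}c_i\Big\rfloor\Big\}\qquad\text{for all }S\subseteq\{1,\dots,j\}.$$

Label the vertices by the groups they can host, and the arcs by their capacities. Each inequality asserts the existence of a cut whose capacity is at most a given integer no larger than $\Lambda$. The whole condition is thus a monadic second-order formula of length bounded in terms of $B$.

Bounded cutwidth implies bounded treewidth, so Courcelle's theorem decides this condition. The nodes are found by fixing them one at a time. Return a cheapest successful choice, or answer no if there is none. □

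Real data can be handled approximately. Suppose all bandwidths and volumes are at least $b_0>0$, and let $0<\varepsilon<1$. Round them down to multiples of $\varepsilon b_0$, and take this as the unit. Each $\lambda(Y)$ loses at most a fraction $\varepsilon$ of its value. By Proposition 1, an optimal placement for the rounded instance costs at most $Z^*$ and violates no original constraint by more than $\varepsilon\Lambda$. Theorems 2 and 3 apply, with constants that now also depend on $\phi_{\max}/(\varepsilon b_0)$.

## 5 Conclusion

For a fixed catalogue and bounded optimal cost, the robust deployment problem on duplex networks with integer data needs $\Theta(\log N)$ routings in the worst case. With one-way links, the number needed can exceed any fixed power of $N$. The difference is that, in a duplex network, an early routing decision can be undone along a sufficiently long homogeneous stretch.

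Three questions remain. The first is the true order of $1/p(k,\tau)$. A network of $k+\tau$ disjoint unit paths shows that it is at least $\binom{k+\tau}{k}$, far below our upper bound. The second is whether an approximate version of Theorem 1 holds for arbitrary real capacities, with a probability depending only on $k$ and the accuracy. The third is whether a simpler rule for choosing among worst-case routings also gives logarithmically many iterations.
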